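# One Selection for Several Preference Cones: A Minimax Trichotomy in Preference-Directed Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model chosen by selective ensemble is often shared by several users, each with their own partial preference over its capabilities. When there is one user, described by a polyhedral cone, learning is no harder than in an ordinary bandit. We ask what it costs to serve several cones with one sequence of selections, given that some action is optimal for all of them. Assuming that one direction improves the reward for every user, we determine the minimax regret, up to a logarithmic factor, for every finite family of cones, every number of actions $K$ and every horizon $T\ge K$. It is $K^{1-\alpha}T^{\alpha}$ with $\alpha\in\{1/2,\,4/7,\,2/3\}$, and all three exponents occur. The exponent is $1/2$ if every $K$ users share an admissible weight vector. Otherwise, for $K\ge4$, it is determined by the signs of the preference directions on pairs of actions that no user can rank. One explicit index policy attains all three rates. Under majority rule on three objectives, the exponent is $1/2$ with two actions, $4/7$ with three, and $2/3$ with four or more.

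## 1 Introduction

Models differ in accuracy, reasoning, speed and other capabilities, and users can seldom give exact exchange rates between them. Ma et al. (2026) describe a user by a polyhedral cone of acceptable changes, and treat model selection as a *preference-directed multi-objective bandit* (PDMOB). Their algorithm selects an action with preference gap $\Delta$ only $O(\log T/\Delta^2)$ times. Their experiments apply four scenarios to one pool of language models and eight mandates to one pool of trading strategies, with a separate run for each cone.

Separate runs are not always possible. Two departments may share a deployed model, and a fund may answer to several mandates. Each selection is then judged under every cone. If no action is optimal for all users, someone must suffer linear regret. This leaves a basic question: *if some action is optimal for every user, can the learner serve all users as cheaply as it can serve one?*

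The answer is yes when each user has a single linear utility, however much the utilities conflict. For partial preferences it can be no. An action that is very poor for one user may narrowly dominate the learner's favorite for another user, and checking this requires selecting the poor action. We characterize when this happens and what it costs. Our contributions are the following.

- We formulate the *joint PDMOB* problem and identify two invariants of a family of cones: its *disagreement number*, and its *type*, which is decisive, nested or crossing.
- We prove that for $K\ge4$ these invariants determine whether the minimax regret is $\sqrt{KT}$, $K^{3/7}T^{4/7}$ or $K^{1/3}T^{2/3}$. The bounds match up to a logarithm, with constants independent of $K$ and $T$. We also settle $K=2$ and $K=3$.
- We give an index policy that attains these rates, and show that a guarantee of the single-cone form $O(\log T/\Delta^2)$ is possible exactly in the first regime. It is already impossible for two of the scenarios of Ma et al. (2026) taken together.

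## 2 Problem Formulation

In this section, we define optimality for a family of cones, state the learning problem, and explain why single-cone arguments break down.

### 2.1 Families of Cones and Joint Optimality

**Definition 1 (Family of Cones).** User $\ell\in[m]$ has preference rows $w_{\ell,1},\dots,w_{\ell,M_\ell}\in\mathbb R^d$ and the cone $C_\ell=\{x: w_{\ell,k}^\top x\ge0\text{ for all }k\}$.

**Assumption 1 (Common Improvement).** There is $u\in\mathbb R^d$ with $w_{\ell,k}^\top u>0$ for all $\ell,k$.

The assumption holds if the rows are nonnegative and nonzero. It also holds if they are linearly independent, whatever their signs. We impose it throughout, and rescale the rows so that $w_{\ell,k}^\top u=1$. Put

$$
\phi(x)=\max_{\ell\in[m]}\ \min_{k\in[M_\ell]} w_{\ell,k}^\top x,\qquad \kappa=\max_{\ell,k}\|w_{\ell,k}\|_1 .
$$

We say that $x$ *beats* $y$ if $\phi(x-y)>0$, that is, if $x$ strictly dominates $y$ for some user. The function $\phi$ is piecewise linear, positively homogeneous and $\kappa$-Lipschitz in $\|\cdot\|_\infty$. It satisfies

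$$
\phi(x+tu)=\phi(x)+t\qquad(t\in\mathbb R). \tag{1}
$$

**Definition 2 (Joint Gap).** For mean rewards $r=(r_1,\dots,r_K)\in(\mathbb R^d)^K$, the *joint gap* of action $a$ is

$$
\Delta_a(r)=\max_{b\in[K]}\phi(r_b-r_a)\ge0 .
$$

An action with zero joint gap is *jointly optimal*. We write $\Theta$ for the set of all $r$ that have a jointly optimal action.

**Remark 1.** We have $\Delta_a=\max_\ell\Delta_a^\ell$, where $\Delta_a^\ell=\max_b\min_k w_{\ell,k}^\top(r_b-r_a)$. Under the strict separability assumption of Ma et al. (2026), $\Delta_a^\ell$ is their preference gap for $C_\ell$, up to constant factors caused by rescaling the rows. Jointly optimal then means Pareto $C_\ell$-optimal for every $\ell$.

### 2.2 Joint Preference-Directed Bandits

The learner knows the cones, $K$ and $T$. Each action $a$ has an unknown distribution on $[0,1]^d$ with mean $r_a$, and $r\in\Theta$. In round $t$ the learner selects $a_t$ and receives an independent sample from that action's distribution.

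**Definition 3 (Joint Regret).** The joint regret and its minimax value are

$$
\mathcal R_T=\sum_{t=1}^T\Delta_{a_t}(r),\qquad 
\mathcal R^*(K,T)=\inf_{\text{policies}}\ \sup_{\text{instances with } r\in\Theta}\mathbb E[\mathcal R_T].
$$

The joint regret lies between the largest of the $m$ individual gap-weighted regrets and their sum. Our results therefore also give the minimax regret of the worst-served user.

### 2.3 Core Challenges

Two difficulties are absent when there is only one cone.

- **Optimism may have nothing to select.** The relation "beats" can have cycles. Optimistic reward estimates may have no jointly optimal action even though the true rewards have one.
- **Poor actions cannot be discarded.** The relation is not transitive. An action known to be beaten may be the only evidence against a remaining candidate.

## 3 Algorithm and Theory

In this section, we introduce the two invariants, use them to design a policy, and state the classification.

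### 3.1 A Directional Characterization of Disagreement

The weight vectors admissible for user $\ell$ form the polytope $\mathcal W_\ell=\mathrm{conv}\{w_{\ell,1},\dots,w_{\ell,M_\ell}\}$.

**Definition 4 (Disagreement Number).** The *disagreement number* $\nu$ is the least number of polytopes $\mathcal W_\ell$ whose intersection is empty. We set $\nu=\infty$ if all of them share a point.

These polytopes lie in a hyperplane, so Helly's theorem gives $2\le\nu\le d$ whenever $\nu$ is finite. Lemma 2 shows that $\nu$ is the length of the shortest possible cycle of the relation "beats".

The second invariant concerns pairs of rewards of which neither beats the other. Their differences form the set

$$
Z=\{z:\ \phi(z)\le0,\ \phi(-z)\le0\}.
$$

Call a row $w$ *essential* if $\phi(x)=w^\top x$ on some nonempty open set, and let $\mathcal E$ be the set of essential rows.

**Definition 5 (Type).** The family is

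- *decisive* if $w^\top z=0$ for all $z\in Z$ and $w\in\mathcal E$;
- *crossing* if $w^\top z>0>w'^\top z$ for some $z\in Z$ and $w,w'\in\mathcal E$;
- *nested* otherwise.

To interpret the types, define $\omega(z)=\max_{w\in\mathcal E}w^\top z$. Lemma 1 shows that

$$
\omega(z)=\max_{x\in\mathbb R^d}\,[\phi(x+z)-\phi(x)]. \tag{2}
$$

Take two rewards whose difference lies in $Z$, and compare the sets of vectors that beat them. By (1) and (2), these sets are always equal in a decisive family. In a nested family one always contains the other. In a crossing family it can happen that neither contains the other.

### 3.2 Joint Gap Balancing

Our policy bounds each joint gap from above and balances these bounds against the sample counts. Let $n_a$ and $\hat r_a$ be the current count and empirical mean of action $a$. Put

$$
L=\tfrac12\log(2dKT^2),\qquad \beta_a=\kappa\sqrt{\frac{L}{\min\{n_a,\,T/K\}}}.
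$$

**Candidates.** The actions that may still be jointly optimal form the set

$$
P=\{c:\ \phi(\hat r_b-\hat r_c)\le\beta_b+\beta_c\ \text{ for all } b\in[K]\}.
$$

**Direct bound.** Comparing $a$ with every action gives

$$
D_a=\max_{b\in[K]}\,[\phi(\hat r_b-\hat r_a)+\beta_a+\beta_b].
$$

**Indirect bound.** If $c$ is jointly optimal, then (2) gives $\Delta_a\le\omega(r_c-r_a)$. Such a $c$ exists, so we may also use

$$
I_a=\max_{c\in P}\,[\omega(\hat r_c-\hat r_a)+\beta_a+\beta_c],
$$

with $I_a=\infty$ if $P$ is empty. This bound can be small even when the actions outside $P$ are poorly estimated.

> **Algorithm 1: Joint Gap Balancing**
>
> 1. Select each action once.
> 2. For $t=K+1,\dots,T$:
>    - compute $B_a=\min\{\kappa,D_a,I_a\}$ for every $a$;
>    - select $a_t\in\arg\min_a B_a/\beta_a^2$;
>    - update $n_{a_t}$ and $\hat r_{a_t}$.

With $M=\sum_\ell M_\ell$, a round takes $O(K^2M+Md)$ operations. The set $\mathcal E$ is computed once, for example by enumerating the cells cut out by the hyperplanes $w^\top x=w'^\top x$. That enumeration can take time exponential in $d$.

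### 3.3 Theoretical Results

**Theorem 1.** *Under Assumption 1, there are constants $c_1,c_2>0$, depending only on the rows and $u$, such that for all $T\ge K\ge4$,*

$$
c_1\,K^{1-\alpha}T^{\alpha}\ \le\ \mathcal R^*(K,T)\ \le\ c_2\,(K\log T)^{1-\alpha}T^{\alpha}, \tag{3}
$$

*where*

$$
\alpha=\begin{cases}
1/2 & \text{if } K<\nu \text{ or the family is decisive},\\
4/7 & \text{if } K\ge\nu \text{ and the family is nested},\\
2/3 & \text{if } K\ge\nu \text{ and the family is crossing}.
\end{cases}
$$

*Algorithm 1 attains the upper bound in every case.*

**Proof sketch.** If $K<\nu$, there are no cycles and optimism works. In a decisive family all candidates are nearly equivalent, so the indirect bound is small for each of them. In a nested family it is small for at least one of them.

The lower bounds use two configurations. In a *fork*, two jointly optimal actions are each on the verge of being beaten by a different costly action. Resolving a gap $\epsilon$ costs $\epsilon^{-2}$, and ignoring it costs $T\epsilon$. This gives $T^{2/3}$.

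In a *relay*, a costly action may beat action 1 by $\delta$, and action 1 may beat action 2 by $\epsilon$. The learner pays $\delta^{-2}$ to check action 1, or risks $\delta\epsilon^{-2}$ to check action 2, or risks $T\epsilon$ by checking neither. These costs balance at $T^{4/7}$.

Replicating the actions gives the dependence on $K$. The main geometric step, Lemma 9, produces the required configuration in every family outside the first regime. Appendix A contains the full proof.

A fork needs four actions. With three, one costly action must threaten both candidates. Let $X$ be the set of triples $(z,x,x')$ with

$$
z\in Z,\qquad \phi(x)>0\ge\phi(x-z),\qquad \phi(x'-z)>0\ge\phi(x').
$$

Call the family *pinched* if the closure of $X$ contains a point $(z,x,x)$ with $\max\{\phi(-x),\phi(z-x)\}>0$.

**Theorem 2.** *Under Assumption 1, the bounds (3) also hold for $K\in\{2,3\}$ and $T\ge K$, with the following exponents. If $K=2$, or $K<\nu$, or the family is decisive, then $\alpha=1/2$. Otherwise $\alpha=2/3$ if the family is pinched, and $\alpha=4/7$ if it is not. A family with $\nu\ge3$ is never pinched.*

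The proof is in Appendix B. Let $N_a$ be the number of selections of $a$ in $T$ rounds.

**Corollary 1.** *Fix a family satisfying Assumption 1 and fix $K\ge2$. The guarantee*

$$
\mathbb E[N_a]=O\!\left(1+\frac{\log T}{\Delta_a^2}\right)\quad\text{whenever }\Delta_a>0
$$

*is achievable uniformly over instances with $r\in\Theta$ if and only if $\alpha=1/2$.*

**Remark 2.** The lower bounds do not rely on ties. In a hard instance, move a jointly optimal action slightly along $u$, and then perturb all means so that $w_{\ell,k}^\top(r_a-r_b)\ne0$ for all $\ell,k$ and $a\ne b$. The result is strictly separable for every cone and has an action that is Pareto $C_\ell$-optimal for all $\ell$. Our hard instances have Bernoulli coordinates, so the expected regret of a fixed policy is continuous in the means. The lower bounds therefore hold on this smaller class.

## 4 Examples

In this section, we compute the exponent in four settings.

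**Fully specified preferences.** If each user has one row, then $Z$ is the common kernel of the rows. The family is decisive, and the regret is $\tilde\Theta(\sqrt{KT})$.

**Two model-selection scenarios.** The Customer Service and Legal Document Review matrices of Ma et al. (2026) are

$$
\begin{bmatrix}1&0&1&0&0&2&1\\0&-1&0&0&0&1&0\end{bmatrix},\qquad
\begin{bmatrix}0&1&2&1&0&0&0\\0&0&1&0&0&-1&0\end{bmatrix}.
$$

The four rows are linearly independent. Hence Assumption 1 holds, $\nu=2$, and all rows are essential. A vector on which the rows take the values $(1,-1,0,0)$ lies in $Z$, so the family is crossing. For $K\ge4$, each scenario alone costs $\tilde\Theta(\sqrt{KT})$, while the two together cost $\tilde\Theta(K^{1/3}T^{2/3})$.

**All three rates with three objectives.** Take $u=(1,1,1)$ and four users with cones

$$
C_1=\{x_2\ge0,\ x_3\ge0\},\quad C_2=\{x_1\ge0\},\quad C_3=\{x_1+x_2\ge0\},\quad C_4=\{x_2\ge0\}.
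$$

| Users | $\phi(x)$ | Reason | $\alpha$ for $K\ge4$ |
|---|---|---|---|
| 1 | $\min\{x_2,x_3\}$ | $\nu=\infty$ | $1/2$ |
| 1, 2 | $\max\{x_1,\min\{x_2,x_3\}\}$ | $\nu=2$, crossing at $z=(0,1,-1)$ | $2/3$ |
| 1, 2, 3 | $\max\{x_1,\frac{x_1+x_2}2,\min\{x_2,x_3\}\}$ | $\nu=2$, nested | $4/7$ |
| 1, 2, 3, 4 | $\max\{x_1,x_2\}$ | decisive | $1/2$ |

In the third line, $Z=\mathbb Re_3$, all rows are nonnegative, and $e_3$ is essential because $\phi(x)=x_3$ near $(0,4,3)$. An extra user can lower the regret because the existence of a jointly optimal action then tells the learner more.

**Supermajority dominance.** Fix $2\le k<d$, and let one model beat another if it is better on at least $k$ objectives. This is the family $\{x:x_i\ge0\ \forall i\in S\}$ over all sets $S$ of size $k$, and $\phi(x)$ is the $k$-th largest coordinate of $x$. A collection of the weight polytopes intersects exactly when the corresponding sets $S$ do, so $\nu=\lceil d/(d-k)\rceil$. Since $e_1-e_2\in Z$, the family is crossing.

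With six of seven objectives required, the exponent is $1/2$ for up to six actions and $2/3$ for seven or more. With two of three required, $\nu=3$, and the exponents for $K=2$, $K=3$ and $K\ge4$ are $1/2$, $4/7$ and $2/3$.

## 5 Related Works

**Multi-objective bandits.** Pareto regret was introduced by Drugan and Nowé (2013). Xu and Klabjan (2023) and Guan and Xu (2026) show that it is no harder to control than scalar regret. Cone orders are studied for identification by Ararat and Tekin (2023) and Shukla and Basu (2024), and for regret by Ma et al. (2026). Each of these works treats one transitive order at a time.

The closest lower bound is that of Shang et al. (2020). They prove a $T^{2/3}$ rate, using four actions, for minimizing the largest coordinate of the cumulative relative loss. Their criteria are linear, and no common optimum is assumed. With a common optimum, linear criteria fall in our decisive case. To our knowledge, simultaneous regret for several cones has not been classified before.

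**Partial monitoring.** Finite partial monitoring games have minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014), and the fork uses their mechanism of costly information. The exponent $4/7$ was found by Lattimore (2022) in a specially constructed game under Rustichini's regret. He also characterizes minimax exponents through an information ratio, up to subpolynomial factors. Our results give a geometric criterion for each exponent, together with the dependence on $K$. The selection rule in Algorithm 1 follows the ideas of information-directed sampling (Russo and Van Roy, 2014) and regret balancing (Abbasi-Yadkori et al., 2020).

**Social choice.** For coordinate cones, $\nu$ is the number introduced by Nakamura (1979) to characterize when a voting rule always has an unbeaten alternative. Lemma 2 is a cone version of his theorem. Its separation argument is the one used by Samet (1998) for common priors. Theorem 1 shows that this threshold affects the learning rate even when an unbeaten action is known to exist.

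## 6 Conclusion

Serving several preference cones with one sequence of selections has exactly three minimax rates, provided that the users share an improving direction and some action is optimal for all of them. For four or more actions, the rate is determined by the disagreement number and by the signs of the essential rows on $Z$.

We have not determined whether the logarithm in (3) is necessary. We also leave open the families that violate Assumption 1. These include the High-frequency Trade and Scientific Discovery scenarios of Ma et al. (2026) taken together, which contain two opposite rows.

# Appendix

## A Proof of Theorem 1 and Corollary 1

In this section, Lemmas 1–3 record properties of $\phi$, Lemmas 4–6 give the upper bounds, and Lemmas 7–9 give the lower bounds. All of them hold for $T\ge K\ge2$. Unspecified constants depend only on the rows and $u$. To *raise* an action by $t$ means to add $tu$ to its mean.

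### A.1 Auxiliary Lemmas

**Lemma 1 (Increments).** *Identity (2) holds.*

*Proof.* Outside the finitely many hyperplanes $w^\top x=w'^\top x$, for distinct rows $w,w'$, the function $\phi$ locally agrees with an essential row. If $x$ lies outside them, the segment $[x,x+z]$ meets them in finitely many points. Integrating along it gives $\phi(x+z)-\phi(x)\le\omega(z)$, and continuity extends this to all $x$.

Conversely, an essential row $w$ agrees with $\phi$ on a nonempty open cone. That cone contains a translate $[x,x+z]$ of $[0,z]$, and then $\phi(x+z)-\phi(x)=w^\top z$. ∎

**Lemma 2 (Cycles).**

1. *If $n<\nu$ and $x_1+\dots+x_n=0$, then $\sum_i\phi(x_i)\le0$.*
2. *If $n\ge\nu$ and $t_1+\dots+t_n>0$, there are $x_1,\dots,x_n$ with sum zero and $\phi(x_i)=t_i$ for all $i$.*
3. *If $K<\nu$, every $r\in(\mathbb R^d)^K$ has a jointly optimal action.*

*Proof.* Note that $\phi(x)=\max_\ell\min_{w\in\mathcal W_\ell}w^\top x$.

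For part 1, let $\ell_i$ attain the maximum at $x_i$, and choose $w\in\bigcap_i\mathcal W_{\ell_i}$. Then $\sum_i\phi(x_i)\le\sum_iw^\top x_i=0$.

For part 2, choose $\ell_1,\dots,\ell_n$, with repetitions allowed, such that $\bigcap_i\mathcal W_{\ell_i}=\emptyset$. The compact convex set $\prod_i\mathcal W_{\ell_i}$ misses the subspace $\{(w,\dots,w):w\in\mathbb R^d\}$. Some linear functional $(x_1,\dots,x_n)$ therefore vanishes on the subspace and is positive on the product. Thus $\sum_ix_i=0$ and $\sum_i\phi(x_i)>0$. Rescale so that the latter sum equals $\sum_it_i$, and replace $x_i$ by $x_i+(t_i-\phi(x_i))u$.

For part 3, if every action is beaten, there is a cycle of length at most $K$. The differences along it contradict part 1. ∎

The next lemma is a form of the error bound of Hoffman (1952).

**Lemma 3 (Error Bound).** *Let $Y$ be a finite union of polyhedral cones on each of which $f$ and $g$ are linear, with $g\ge0$. There is $h>0$ such that every $y\in Y$ is within distance $hg(y)$ of $\{g=0\}$. If $f\le0$ on $\{g=0\}$, we may also arrange that $f\le hg$ on $Y$.*

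*Proof.* Choose finitely many generators for each cone. Take $h$ larger than $\|v\|_\infty/g(v)$ and $f(v)/g(v)$ for all generators $v$ with $g(v)>0$. Write $y$ as a nonnegative combination of the generators of its cone. Deleting those with $g(v)>0$ proves the first claim. The second holds on all generators, and hence on $Y$. ∎

In a given round, call $\lambda\in\Theta\cap([0,1]^d)^K$ *consistent* if $\kappa\|\lambda_a-\hat r_a\|_\infty\le\beta_a$ for all $a$. When $P\neq\emptyset$, put

$$
s_0=\max_{a\in[K]}\beta_a,\qquad s_1=\max_{c\in P}\beta_c .
$$

The definition of $P$ gives

$$
D_c\le4s_0\qquad(c\in P). \tag{4}
$$

Lemmas 4 and 5 hold for arbitrary positive radii $\beta_a$.

**Lemma 4 (Validity).** *If $\lambda$ is consistent, its jointly optimal actions lie in $P$, and $\Delta_a(\lambda)\le B_a$ for all $a$.*

*Proof.* The first claim and the bounds $\Delta_a(\lambda)\le\kappa$ and $\Delta_a(\lambda)\le D_a$ follow because $\phi$ is $\kappa$-Lipschitz. Let $c$ be jointly optimal for $\lambda$. By (2), for every $b$,

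$$
\phi(\lambda_b-\lambda_a)\le\phi(\lambda_b-\lambda_c)+\omega(\lambda_c-\lambda_a)\le\omega(\hat r_c-\hat r_a)+\beta_a+\beta_c\le I_a. \qquad\blacksquare
$$

**Lemma 5 (An Action with a Small Bound).** *There is a constant $H$ such that the following hold whenever $P\ne\emptyset$.*

1. *If $K<\nu$, or $K=2$, or the family is decisive, some action has $B_a\le H\beta_a$.*
2. *If the family is nested, some action has $B_a\le Hs_1$.*

*Proof.* Suppose $K<\nu$. By Lemma 2, the rewards $\hat r_b+\beta_bu$ have a jointly optimal action $a$. By (1), $\phi(\hat r_b-\hat r_a)+\beta_b-\beta_a\le0$ for all $b$. Hence $D_a\le2\beta_a$.

Suppose $K=2$. If $P=\{a\}$, then $I_a=2\beta_a$. Otherwise apply (4) to the action with the larger radius.

For the remaining cases, let

$$
g(y)=\max\{\phi(y),\phi(-y),0\}.
$$

Its zero set is $Z$, and $g(\hat r_c-\hat r_a)\le2s_1$ for $a,c\in P$.

If the family is decisive, Lemma 3 gives $\omega\le hg$. Then $I_a\le(2h+2)s_1$ for every $a\in P$, including one with $\beta_a=s_1$.

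If the family is nested, $\min\{\omega(y),\omega(-y)\}\le0$ on $Z$. Lemma 3 bounds this minimum by $hg(y)$ everywhere. We can therefore orient every pair in $P$ so that $a\to c$ implies $\omega(\hat r_c-\hat r_a)\le2hs_1$. In a tournament, a vertex of maximum out-degree reaches every other vertex in at most two steps (Landau, 1953). For such a vertex $a$, subadditivity of $\omega$ gives $I_a\le(4h+2)s_1$. ∎

Let $\mathcal G$ be the event that, for all $a$ and $n\le T$, the mean of the first $n$ samples of $a$ is within $\sqrt{L/n}$ of $r_a$ in every coordinate. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le 2dKTe^{-2L}=1/T$. On $\mathcal G$, the true instance is consistent in every round, so $P\ne\emptyset$.

**Lemma 6 (Regret of Balancing).** *Run Algorithm 1 with $B_a$ replaced by any $B'_a$ that satisfies $\Delta_a\le B_a'\le B_a$ on $\mathcal G$. The upper bound in (3) holds*

- *always with $\alpha=2/3$;*
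- *with $\alpha=4/7$ if, in each round on $\mathcal G$, some action has $B_a'\le H\max\{s_1,\beta_a\}$;*
- *with $\alpha=1/2$ if, in each round on $\mathcal G$, some action has $B_a'\le H\beta_a$.*

*Proof.* We have $1\le L=O(\log T)$. If $KL\ge T$, the trivial bound $\kappa T$ suffices. Otherwise put $\beta_*=\kappa\sqrt{KL/T}\le\kappa$. Every radius is at least $\beta_*$.

Fix a round on $\mathcal G$, and let $V=\min_aB_a'/\beta_a^2\ge0$. The action with the largest radius gives $Vs_0^2\le\kappa$. By (4), the candidate with the largest radius gives $Vs_1^2\le4s_0$. Therefore

$$
V^3s_1^4\le16Vs_0^2\le16\kappa. \tag{5}
$$

In particular, $V=O(\beta_*^{-4/3})$. If some $B'_a\le Hs_1$, then $V\beta_*^2\le Hs_1$, and (5) gives $V^7\beta_*^8\le16\kappa H^4$. If some $B_a'\le H\beta_a$, then $V\le H/\beta_*$, which is also $O(\beta_*^{-8/7})$. So in each of the three cases, $V\le\bar V$ for a deterministic $\bar V=O(\beta_*^{-2\alpha})$.

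If $N_a\ge2$, the last selection of $a$ shows that

$$
\Delta_a\le\frac{\bar V\kappa^2L}{\min\{N_a-1,\,T/K\}},\qquad\text{so}\qquad (N_a-1)\Delta_a\le\bar V\kappa^2L\Big(1+\frac{KN_a}T\Big).
$$

Summing over actions, and adding the initialization and the contribution of $\mathcal G^c$, gives

$$
\mathbb E[\mathcal R_T]\le\kappa(K+1)+2\bar V\kappa^2KL=O\big((KL)^{1-\alpha}T^\alpha\big).\qquad\blacksquare
$$

We now turn to lower bounds. The next lemma averages over the perturbed action, as in Auer et al. (2002).

**Lemma 7 (Change of Measure).** *Let $G_1,\dots,G_q$ partition $[K]$, let $r\in(\mathbb R^d)^K$, and let $T_1,\dots,T_q\in(0,T]$. For each $i\in[q]$, let $\lambda^i$ be a random element of $\Theta$ with finite support. Suppose that all entries of $r$ and of the $\lambda^i$ lie in $[-A,A]$, and that for all $i,j$,*

$$
\Delta_a(\lambda^i)\ge\gamma_i\ \text{ surely for } a\in G_i,\qquad 
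\mathbb E\|\lambda^i_a-r_a\|_2^2\le A^2/T_j\ \text{ for } a\in G_j .
$$

*Then $\mathcal R^*(K,T)\ge\min_iT_i\gamma_i/(8q^3A)$.*

*Proof.* Put $\eta=1/(4qA)$. Represent $\lambda$ by independent Bernoulli coordinates with means $\frac12+\eta\lambda\in[\frac14,\frac34]$. This preserves membership in $\Theta$ and multiplies all gaps by $\eta$.

Fix a policy. Stop as soon as some group $G_J$ has been selected $\lceil T_J/q\rceil$ times, before observing the last reward. This happens by round $T$, because $\sum_j(\lceil T_j/q\rceil-1)<T$. Let $\mathbb P_\lambda$ be the law of the stopped history, and let $O_a$ count its observations of action $a$. Then $\sum_{a\in G_j}O_a\le T_j/q$.

For Bernoulli means $p,p'\in[\frac14,\frac34]$, the divergence is at most $\frac{16}3(p-p')^2$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_r\,\|\,\mathbb P_\lambda)\le\tfrac{16}3\eta^2\sum_a\mathbb E_r[O_a]\,\|\lambda_a-r_a\|_2^2 .
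$$

Choose $i$ with $\mathbb P_r(J=i)\ge1/q$. Averaged over $\lambda=\lambda^i$, the right side is at most $\frac{16}3\eta^2A^2=1/(3q^2)$. Fix a realization $\lambda$ that meets this bound. Pinsker's inequality gives

$$
\mathbb P_\lambda(J=i)\ge\frac1q-\frac1{\sqrt6\,q}\ge\frac1{2q}.
$$

On this event the regret is at least $\eta\gamma_iT_i/q$. ∎

**Definition 6 (Relay and Fork).** Consider points $p_1,\dots,p_q\in\mathbb R^d$, viewed as an instance with $q$ actions. Suppose that exactly $p_1$ and $p_2$ are jointly optimal, and that

$$
\phi(p_3-p_1)=0>\phi(p_3-p_2).
$$

The points form a *relay* if $q=3$ and $\phi(p_1-p_2)=0$. They form a *fork* if $q\ge4$ and $\phi(p_4-p_2)=0>\phi(p_4-p_1)$.

**Lemma 8 (Three Lower Bounds).** *We always have $\mathcal R^*=\Omega(\sqrt{KT})$. A relay gives $\mathcal R^*=\Omega(K^{3/7}T^{4/7})$ for $K\ge3$. A fork with $q$ points gives $\mathcal R^*=\Omega(K^{1/3}T^{2/3})$ for $K\ge q$. The constants may depend on the configuration, but not on $K$ or $T$.*

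*Proof.* Put $\tau=T/K\ge1$. Given $q\le K$ points, split the actions into $q$ groups of size at least $K/(2q)$, and let $r$ assign the mean $p_i$ to all of $G_i$. Replication does not change any gap. Raising a uniformly random action of $G_j$ by $t$ gives

$$
\mathbb E\|\lambda_a-r_a\|_2^2\le2q\|u\|_2^2\,t^2/K\qquad(a\in G_j),
$$

and leaves the other groups unchanged. So Lemma 7 applies with a constant $A$ whenever $t\le1$ and $T_j\le K/t^2$.

*General bound.* Take $q=2$ and $p_1=p_2=0$. Let $\lambda^i$ raise a random action of the other group by $\tau^{-1/2}$. That action is jointly optimal, and $\gamma_i=\tau^{-1/2}$. Take $T_1=T_2=T$.

*Relay.* Let $c_0=\min\{1,-\phi(p_3-p_2)\}$, $\delta=c_0\tau^{-2/7}$ and $\epsilon=c_0\tau^{-3/7}$.

- Let $\lambda^1$ raise a random action of $G_3$ by $\delta$. The group $G_2$ stays jointly optimal, and $\gamma_1=\delta$.
- Let $\lambda^2$ raise a random action of $G_1$ by $\epsilon$. That action stays jointly optimal, and $\gamma_2=\epsilon$.
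- Let $\lambda^3=r$, so that $\gamma_3$ is a positive constant.

Take $(T_1,T_2,T_3)=(K\tau^{6/7},K\tau,K\tau^{4/7})$. Each product $T_i\gamma_i$ is $\Omega(K\tau^{4/7})$.

*Fork.* Let $c_0=\min\{1,-\phi(p_3-p_2),-\phi(p_4-p_1)\}$ and $\epsilon=c_0\tau^{-1/3}$.

- Let $\lambda^1$ raise a random action of $G_3$ by $\epsilon$. The group $G_2$ stays jointly optimal, and $\gamma_1=\epsilon$.
- Let $\lambda^2$ raise a random action of $G_4$ by $\epsilon$. The group $G_1$ stays jointly optimal, and $\gamma_2=\epsilon$.
- For $i\ge3$, let $\lambda^i=r$, so that $\gamma_i$ is a positive constant.

Take $T_1=T_2=T$ and $T_i=K\tau^{2/3}$ for $i\ge3$. Each product $T_i\gamma_i$ is $\Omega(K\tau^{2/3})$. ∎

**Lemma 9 (Existence of Hard Configurations).**

1. *If $4\le\nu<\infty$, there is a fork with $\nu$ points.*
2. *If $\nu=3$, there are a relay and a fork with four points.*
3. *If $\nu=2$ and the family is not decisive, there is a relay. If it is moreover crossing, there is a fork with four points.*
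4. *A family that has a fork is crossing.*

*Proof.* **Part 1.** By Lemma 2, choose $x_1,\dots,x_\nu$ with sum zero, $\phi(x_1)=\phi(x_3)=0$, and $\phi(x_i)=1$ otherwise. Choose points $y_i$ with $y_{i-1}-y_i=x_i$, with indices taken modulo $\nu$. Every point other than $y_1$ and $y_3$ is beaten by its predecessor.

Let $i\in\{1,3\}$ and $j\notin\{i-1,i\}$. The vectors $x_{i+1},\dots,x_j,\ y_j-y_i$ sum to zero, and there are fewer than $\nu$ of them. Lemma 2 gives $\phi(y_j-y_i)\le-\phi(x_{i+1})=-1$. Hence $(y_1,y_3,y_\nu,y_2)$, followed by the remaining points, is a fork.

**A criterion for parts 2 and 3.** Let $Z^+$ be the set of $z\in Z$ for which some $x$ satisfies

$$
\phi(x)>\phi(x-z),\qquad \phi(x)+\max\{\phi(-x),\phi(z-x)\}>0. \tag{6}
$$

By (1), both inequalities are unchanged when a multiple of $u$ is added to $x$. So we may take $\phi(x)=0$. Then $\phi(x-z)<0$, and $x$ is beaten by $0$ or by $z$. This has two consequences.

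- **(R)** If $z\in Z^+$ and $\phi(-z)=0$, then $(0,z,x)$ is a relay.
- **(F)** If $z,-z\in Z^+$, with such witnesses $x$ and $x'$, then $(0,z,x,z+x')$ is a fork.

Write $\psi(x)=\phi(x)+\phi(-x)$. By Lemma 2, $\psi$ takes a positive value exactly when $\nu=2$.

**Part 2.** Here $\psi\le0$. Suppose that $z=x+y\in Z$ and $\phi(x)+\phi(y)>0$. Then

$$
\phi(x)>-\phi(y)\ge\phi(-y)=\phi(x-z),
$$

so (6) holds and $z\in Z^+$.

For the relay, choose $x_1+x_2+x_3=0$ with $\phi$-values $0,1,1$. Put $z=-x_1=x_2+x_3$. Then $\phi(-z)=0$ and $\phi(z)\le0$. Hence $z\in Z^+$, and (R) applies.

For the fork, choose $x_1+x_2+x_3=0$ with $\phi$-values $1,1,1$. These vectors span a plane, since otherwise two would point in opposite directions and $\psi$ would be positive there. Every nonzero vector of the plane is a nonnegative combination of two of them. Thus every nonzero vector of $Z$ in the plane belongs to $Z^+$. The odd continuous function $\phi(z)-\phi(-z)$ has a zero $z$ on the unit circle of the plane. There $\phi(\pm z)=\psi(z)/2\le0$, so $\pm z\in Z^+$, and (F) applies.

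**Part 3, when $\psi\ge0$ everywhere.** Every $z\in Z$ then has $\phi(z)=\phi(-z)=0$. If also $\omega(z)>0$, identity (2) gives $x$ with

$$
\phi(x)>\phi(x-z)\ge-\phi(z-x),
$$

so $z\in Z^+$. Since $Z=-Z$, a family that is not decisive has such a $z$, and (R) applies. A crossing family has $z\in Z$ with $\omega(z)>0$ and $\omega(-z)>0$, and (F) applies.

**Part 3, when $\psi$ takes both signs.** Put

$$
\chi(y)=\tfrac12[\phi(y)-\phi(-y)],\qquad \zeta(y)=y-\chi(y)u .
$$

Both maps are odd, and $\phi(\pm\zeta(y))=\psi(y)/2$. If $\psi(y)\le0$, then $\zeta(y)\in Z$ and $\phi(y)\le\chi(y)$.

*Claim.* If $\psi(y)\le0$, $\psi(y')\le0$ and $\psi(y+y')>0$, then $Z^+$ contains both $\zeta(y)$ and $\zeta(y')$, or both $-\zeta(y)$ and $-\zeta(y')$.

To prove the claim, put $x=y+y'$. The numbers $\phi(x)-\chi(y)-\chi(y')$ and $\phi(-x)+\chi(y)+\chi(y')$ sum to $\psi(x)>0$. After negating both $y$ and $y'$ if necessary, the first is positive. Then

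$$
\phi(x-\zeta(y))=\phi(y')+\chi(y)\le\chi(y')+\chi(y)<\phi(x).
$$

Together with $\psi(x)>0$, this gives (6) for $\zeta(y)$. The same argument applies to $\zeta(y')$, which proves the claim.

Now choose $v,v'$ with $\psi(v)<0<\psi(v')$. The function $t\mapsto\psi(v+tv')$ is negative at $0$ and tends to $+\infty$ as $t\to\pm\infty$. It therefore has zeros $t_1<0<t_3$. Put $t_2=0$, $y_i=v+t_iv'$ and $z_i=\zeta(y_i)$. For $i\ne j$ we have $\psi(y_i-y_j)=|t_i-t_j|\,\psi(v')>0$. The claim, applied to $y_i$ and $-y_j$, gives

$$
\{z_i,-z_j\}\subseteq Z^+\quad\text{or}\quad\{-z_i,z_j\}\subseteq Z^+ . \tag{7}
$$

In particular, one of $\pm z_1$ lies in $Z^+$. Since $\phi(\pm z_1)=0$, (R) gives a relay.

Suppose that no $i$ has both $\pm z_i\in Z^+$. Then each $i$ has a unique sign $\sigma_i$ with $\sigma_iz_i\in Z^+$. By (7), the three signs are pairwise different, which is impossible. So (F) gives a fork.

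**Part 4.** In a fork, $z=p_2-p_1$ lies in $Z$. By (2),

$$
\omega(z)\ge\phi(p_3-p_1)-\phi(p_3-p_2)>0,\qquad \omega(-z)\ge\phi(p_4-p_2)-\phi(p_4-p_1)>0 .
$$

Hence the family is crossing. ∎

### A.2 Main Proof

*Proof of Theorem 1.* We treat the three regimes in turn, using Lemma 6 with $B_a'=B_a$.

**Step 1: $K<\nu$, or the family is decisive.** Lemmas 5(1) and 6 give the upper bound with $\alpha=1/2$. The first bound of Lemma 8 matches it.

**Step 2: $K\ge\nu$ and the family is nested.** Lemmas 5(2) and 6 give the upper bound with $\alpha=4/7$. Since $\nu$ is finite and the family is not crossing, parts 1, 2 and 4 of Lemma 9 force $\nu=2$. Part 3 supplies a relay, and Lemma 8 gives the lower bound.

**Step 3: $K\ge\nu$ and the family is crossing.** Lemma 6 gives the upper bound with $\alpha=2/3$. Lemma 9 supplies a fork with $\max\{\nu,4\}\le K$ points, and Lemma 8 gives the lower bound.

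The relay and the fork are chosen independently of $K$ and $T$, so the constants are uniform. ∎

*Proof of Corollary 1.* Suppose $\alpha=1/2$. Use the radii $\beta_a=\kappa\sqrt{L/n_a}$, and select a minimizer of $B_a/\beta_a$. On $\mathcal G$, Lemmas 4 and 5(1) give $\Delta_{a_t}\le H\beta_{a_t}$ after initialization. Hence

$$
\mathbb E[N_a]\le2+H^2\kappa^2L/\Delta_a^2 .
$$

Conversely, the stated guarantee and $N_a\le T$ imply $\Delta_a\mathbb E[N_a]=O(\sqrt{T\log T})$ uniformly over instances. For fixed $K$, this contradicts the lower bound of Theorem 1 or Theorem 2 when $\alpha>1/2$. ∎

## B Proof of Theorem 2

The cases with $\alpha=1/2$ follow from Lemmas 5(1), 6 and 8. A point $(z,x,x)$ in the closure $\overline X$ has $\phi(x)=\phi(x-z)=0$. If $\nu\ge3$, then $\psi\le0$, so $\phi(-x)\le0$ and $\phi(z-x)\le0$. Such a family is therefore not pinched.

It remains to treat $K=3$ when $\nu\le3$ and the family is not decisive. Put

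$$
f(z,x,x')=\max\{\phi(-x),\phi(z-x)\}.
$$

Write $X$ as a finite, possibly empty, union of nonempty sets $Q$, each defined by strict and weak homogeneous linear inequalities. Refine these sets so that $\phi(x)$, $\phi(x'-z)$, $f$ and $\|x-x'\|_\infty$ are linear on each. Every closure $\overline Q$ is a polyhedral cone, and $\overline Q+Q\subseteq Q$.

**Step 1: Pinched families.** Lemma 6 gives the upper bound with $\alpha=2/3$. For the lower bound, choose $Q$ and a point $p=(z,x,x)\in\overline Q$ with $f(p)>0$. Fix $p'\in Q$. For $s>0$, write $p+sp'=(z_s,x_s,x_s')\in Q$, and set

$$
r=\lambda^1=\lambda^3=(0,z_s,x_s),\qquad \lambda^2=(0,z_s,x'_s).
$$

Action 2 is jointly optimal in $\lambda^1$, and action 1 is jointly optimal in $\lambda^2$. By linearity on $\overline Q$, both $\Delta_1(\lambda^1)$ and $\Delta_2(\lambda^2)$ are $\Omega(s)$. For small $s$ we also have $\Delta_3(\lambda^3)\ge f(p)/2$.

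The instances differ only in action 3, and only by $O(s)$. Take $s$ to be a small constant times $T^{-1/3}$. Lemma 7, with singleton groups and $(T_1,T_2,T_3)=(T,T,T^{2/3})$, gives $\mathcal R^*=\Omega(T^{2/3})$.

**Step 2: Families that are not pinched.** Lemma 9 supplies a relay, so Lemma 8 gives $\mathcal R^*=\Omega(T^{4/7})$.

For the upper bound, let $B_a'$ be the maximum of $\Delta_a(\lambda)$ over consistent $\lambda$, and let $B_a'=B_a$ if there is none. By Lemma 4, $\Delta_a\le B_a'\le B_a$ on $\mathcal G$. By Lemma 6, it suffices to find, in each round on $\mathcal G$, an action with $B_a'=O(\max\{s_1,\beta_a\})$.

If $P=\{a\}$, then $I_a=2\beta_a$. If $|P|=3$, then $s_0=s_1$ and (4) applies. So suppose that $P=\{1,2\}$.

Apply Lemma 3 to the function $g$ from the proof of Lemma 5. It gives $z\in Z$ with $\|\hat r_2-\hat r_1-z\|_\infty\le2hs_1$. Put $e=(2\kappa h+1)s_1$. Every consistent $\lambda$ satisfies

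$$
\kappa\|\lambda_1-\hat r_1\|_\infty\le e,\qquad \kappa\|\lambda_2-\hat r_1-z\|_\infty\le e, \tag{8}
$$

and hence $\phi(\pm(\lambda_2-\lambda_1))\le2e$.

If $\min\{B_1',B_2'\}\le2e$, we are done. Otherwise there are consistent $\lambda$ and $\lambda'$ with

$$
\phi(\lambda_3-\lambda_1)>2e,\qquad \phi(\lambda_3'-\lambda_2')>2e .
$$

Their jointly optimal actions lie in $P$, so $\phi(\lambda_3-\lambda_2)\le0$ and $\phi(\lambda'_3-\lambda'_1)\le0$. Set

$$
x=\lambda_3-\hat r_1-eu,\qquad x'=\lambda_3'-\hat r_1-eu .
$$

By (1) and (8), $(z,x,x')\in X$.

Since the family is not pinched, $f\le0$ at the points of $\overline X$ whose last two components are equal. Lemma 3 therefore gives a constant $h'>0$ with

$$
f(z,x,x')\le h'\|x-x'\|_\infty\le2h'\beta_3/\kappa .
$$

Finally, let $\lambda''$ be any consistent instance. Using (1), (8) and $\kappa\|\lambda''_3-\lambda_3\|_\infty\le2\beta_3$, we obtain

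$$
\phi(\lambda_1''-\lambda_3'')\le\phi(-x)+2\beta_3,\qquad 
\phi(\lambda_2''-\lambda_3'')\le\phi(z-x)+2\beta_3 .
$$

Hence $B_3'\le(2h'/\kappa+2)\beta_3$, and Lemma 6 gives the upper bound with $\alpha=4/7$. ∎
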